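# The uniform cost of near G-optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large the uniform norm of polynomial regression of degree $n$ must be when G-efficiency at least $1-\varepsilon$ is required, in the worst case over compact sets in $\mathbb R^d$ that are determining for degree $n$. Let $1/n\le\varepsilon<1$. For weighted Least Squares the exact order is $\varepsilon^{-1/2}n^{(d-1)/2}$ if $d\ge2$, and $\varepsilon^{-1/2}\log(2+\varepsilon n)$ if $d=1$. For arbitrary unbiased linear estimators it is $n^{(d-1)/2}+n^{(d-2)/2}/\varepsilon$ if $d\ge3$, the same up to a squared logarithm if $d=2$, and $\log n+\varepsilon^{-1/2}$ if $d=1$. Thus G-efficiency tending to $1$ is always compatible with the best worst-case order of the uniform norm, but in general not through Least Squares. The upper bounds are existence results and use $O(n^d)$ sampling nodes.

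*2010 AMS subject classification:* 62K05, 41A10, 41A63, 65D32.

*Keywords:* near G-optimal designs, polynomial regression, Lebesgue constant, unbiased linear estimators, Caratheodory-Tchakaloff compression.

## 1 Introduction

This paper compares two measures of the quality of polynomial regression. The maximum prediction variance describes the response to random noise, while the uniform operator norm describes the response to bounded errors, such as an inexact model. We first fix the terminology.

Let $\mathbb P_k$ be the space of real $d$-variate polynomials of degree at most $k$, and $N_k$ its dimension ($\mathbb P_k=\{0\}$ for $k<0$). The regression degree is $n\ge2$, and $N=N_n$. Throughout, $K\subset\mathbb R^d$ is compact and *determining*, that is, no nonzero element of $\mathbb P_n$ vanishes on $K$. This holds whenever $K$ has interior points. The constants implied by $\lesssim$ and $\asymp$ depend only on $d$.

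A *scheme* on $K$ consists of finitely many nodes $y_i\in K$ (repetitions allowed), weights $w_i>0$ with sum $1$ (the design), and polynomials $\varphi_i\in\mathbb P_n$, such that
$$Lf=\sum_i f(y_i)\varphi_i\quad\text{satisfies}\quad Lp=p\ ,\ \ \forall p\in\mathbb P_n\ .$$
In other words, $L$ is an unbiased linear estimator. If the fraction $w_i$ of the measurements is taken at $y_i$, its normalized variance, G-efficiency and uniform norm (Lebesgue constant) are
$$V(x)=\sum_i\frac{\varphi_i(x)^2}{w_i}\ ,\qquad \mathrm{G_{eff}}=\frac{N}{\max_K V}\ ,\qquad \|L\|=\max_{x\in K}\sum_i|\varphi_i(x)|\ .$$

Let $K_n^\mu(x,y)$ be the reproducing kernel of $\mathbb P_n$ in $L^2_\mu$. The *Least Squares* scheme of a design $w$ has $\varphi_i=w_iK_n^w(\cdot,y_i)$, and is characterized by the symmetry
$$w_j\varphi_i(y_j)=w_i\varphi_j(y_i)\ .\tag{1}$$
Its variance is $K_n^w(x,x)$, which by the Gauss-Markov Theorem is the least possible for that design. Hence $\mathrm{G_{eff}}\le1$, and by the Kiefer-Wolfowitz Theorem [11] equality is attained by a G-optimal design $\mu^*$. The Cauchy-Schwarz inequality gives
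$$\|L\|\le\sqrt{N/\mathrm{G_{eff}}}\ .\tag{2}$$

Bos, Piazzon and Vianello [3] construct near G-optimal designs with at most $N_{2n}$ nodes from polynomial meshes, one motivation being that such designs nearly minimize the right-hand side of (2). Krieg, Pozharska, Ullrich and Ullrich [12] obtain $\|L\|=O(\sqrt N)$ with $2N$ nodes for any $N$-dimensional space of bounded functions. On special sets smaller norms are known. On the $d$-sphere, $d\geq 2$, the optimal order is $n^{(d-1)/2}$, cf. [6, 16], and numerical values for the cube, simplex and ball are given in [2]. For the role of the Lebesgue constant under model misspecification see [13]. The idea of reducing bias by giving up Least Squares goes back at least to [10].

It remains to understand what near G-optimality does to the *left*-hand side of (2). For $0\le\varepsilon<1$ set
$$\Lambda_d(n,\varepsilon)=\sup_K\ \inf\{\|L\|:\ \text{schemes on }K\text{ with }\mathrm{G_{eff}}\ge1-\varepsilon\}\ ,$$
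and define $\Lambda^{LS}_d(n,\varepsilon)\ge\Lambda_d(n,\varepsilon)$ in the same way using only Least Squares schemes.

**Theorem 1** *For $1/n\le\varepsilon<1$,*
$$\Lambda_1^{LS}(n,\varepsilon)\asymp\frac{\log(2+\varepsilon n)}{\sqrt\varepsilon}\ ,\qquad \Lambda_d^{LS}(n,\varepsilon)\asymp\frac{n^{(d-1)/2}}{\sqrt\varepsilon}\quad(d\ge2)\ .$$

**Theorem 2** *For $1/n\le\varepsilon<1$,*
$$\Lambda_1(n,\varepsilon)\asymp\log n+\frac1{\sqrt\varepsilon}\ ,\qquad \Lambda_d(n,\varepsilon)\asymp n^{(d-1)/2}+\frac{n^{(d-2)/2}}{\varepsilon}\quad(d\ge3)\ ,$$
$$\sqrt n+\frac1\varepsilon\ \lesssim\ \Lambda_2(n,\varepsilon)\ \lesssim\ \sqrt n+\frac{\log^2(2+\varepsilon n)}{\varepsilon}\ .$$
*The upper bounds in both theorems are attained with $O(N)$ nodes.*

The point of these results is the dependence on $\varepsilon$, which has three consequences.

* By monotonicity and (2), both quantities are $\asymp\sqrt N$ for $0\le\varepsilon\le1/n$. So there are sets on which every design this close to G-optimality has the largest order of norm allowed by (2).
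* Every $K$ carries a scheme with norm $O(n^{(d-1)/2})$, or $O(\log n)$ if $d=1$, whose loss of G-efficiency is $O(n^{-1/2})$ for $d\ge3$, $O(n^{-1/2}\log^2n)$ for $d=2$, and $O(\log^{-2}n)$ for $d=1$. In the worst case the order of the norm cannot be lowered, and for $d\ne2$ these rates cannot be improved at that order.
* Least Squares cannot do the same on all sets, however slowly $\varepsilon$ tends to $0$.

Sections 2 and 3 prove the upper bounds, and Section 4 the lower bounds.

## 2 Corrections of Least Squares by kernel localization

The plan is to sample with one measure, fit with another that gives more weight to the points where $\sum_i|\varphi_i|$ is large, and recover the lost efficiency by local corrections that preserve unbiasedness.

The notion of locality must be adapted to the measure. We use the normalization of Tyler [17] and Forster [9], which serves a similar purpose in the eigenvalue estimates of [4]. We include a proof because continuity will be needed.

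**Lemma 1** *Let $\lambda$ range over the probability measures on a fixed ball with density bounded by a fixed constant. For every $k\ge0$ there is a basis $\{q_a\}$ of $\mathbb P_k$, depending continuously on the density in $L^1$, such that*
$$\int\frac{q_aq_b}{Q_k}\,d\lambda=\frac{\delta_{ab}}{N_k}\ ,\qquad Q_k=\sum_aq_a^2>0\ .$$

**Proof.** Let $v(x)$ be the vector of monomials. We minimize $\Psi(A)=\int\log(v^tAv/|v|^2)\,d\lambda$ over positive definite matrices with $\det A=1$. Nonzero polynomials vanish on null sets, so by compactness there is $\tau\in(0,1)$ such that $\lambda\{(\xi\cdot v)^2<\tau|v|^2\}\le1/(2N_k)$ for all unit vectors $\xi$ and all $\lambda$. If $s$ is the largest eigenvalue of $A$, the smallest is at least $s^{1-N_k}$, whence $\Psi(A)\ge\frac12\log s+\log\tau$. Since $\Psi(I)=0$, minimizers exist and lie in a fixed compact set.

Two distinct minimizers could be written as $B^tB$ and $B^te^HB$, with $H\neq0$ diagonal and traceless. This is impossible, because $t\mapsto\Psi(B^te^{tH}B)$ is strictly convex. So the minimizer $A$ is unique, and therefore continuous in $\lambda$. The stated identity is the stationarity condition for $q=A^{1/2}v$. $\square$

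For the rest of this section, $\sigma$ and $\beta$ are compactly supported probability measures with bounded densities. We apply Lemma 1 to $\lambda=(\sigma+\beta)/2$ and put
$$e_k(x,y)=\frac{\big(\sum_aq_a(x)q_a(y)\big)^2}{Q_k(x)Q_k(y)}\in[0,1]\ ,\qquad e_0=1\ .$$
We place $\sigma$ and $\beta$ on two disjoint copies of $\mathbb R^d$, regard functions on $\mathbb R^d$ as functions on both copies, and set $\mu_t=\sigma+t\beta$ for $0<t\le1$. Then
$$\int e_k(x,y)\,d\mu_t(y)\le2/N_k\ ,\quad\forall x\in\mathbb R^d\ .\tag{3}$$

For an integral operator $T$ write $Tf(x)=\int T^{(t)}(x,y)f(y)\,d\mu_t(y)$. Let $T\circ g$ be the operator obtained by multiplying the kernel by $g(x,y)$; it does not depend on $t$. Let $\|T\|_t$ be the Hilbert-Schmidt norm on $L^2_{\mu_t}$, and
$$[T]_{t,k}=\|T\circ\sqrt{1-e_k}\,\|_t\ .$$
For $s\le t$ we have $\mu_s\le\mu_t\le(t/s)\mu_s$. So passing between $s$ and $t$ changes operator norms and Hilbert-Schmidt norms by a factor at most $\sqrt{t/s}$. Finally, let $P_t$ be the orthogonal projection of $L^2_{\mu_t}$ onto $\mathbb P_n$, and
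$$\Delta_k=N_{n+2k}-N_{n-2k}\lesssim k\,n^{d-1}\ ,\quad 0\le k\le n\ .$$

The next estimate is a dimension count; cf. [1] for related off-diagonal bounds in the Euclidean distance.

**Lemma 2** *We have $[P_t]_{t,k}^2\le N_{n+k}-N\le\Delta_k$.*

**Proof.** Let $G$ and $\tilde G$ be the reproducing kernels in $L^2_{\mu_t}$ of $\mathbb P_n$ and of $Q_k^{-1/2}\mathbb P_{n+k}$. For fixed $x$, the function
$$g(y)=G(x,y)\,\frac{\sum_aq_a(x)q_a(y)}{\sqrt{Q_k(x)Q_k(y)}}$$
lies in the second space, and $g(x)=G(x,x)$. Hence
$$\int G(x,y)^2e_k(x,y)\,d\mu_t(y)\ge\frac{G(x,x)^2}{\tilde G(x,x)}\ge2G(x,x)-\tilde G(x,x)\ .$$
Subtract this from $\int G(x,y)^2d\mu_t(y)=G(x,x)$ and integrate in $x$. $\square$

We now localize the difference of two projections. Observe the inclusions
$$Q_k\,\mathbb P_{n-2k}\ \subset\ \mathbb P_n\ \subset\ Q_k^{-1}\,\mathbb P_{n+2k}\ .$$
Let $\Pi^-$ and $\Pi^+$ be the $\mu_t$-orthogonal projections onto the smallest and the largest of these spaces, and define
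$$D_t=P_{t/2}-P_t\ ,\qquad D_{t,k}=\Pi^-D_t(I-\Pi^+)\ ,\qquad Z_{t,k}=D_{t,k}\circ e_k\ .$$

**Lemma 3** *The operator $Z_{t,k}$ has range in $\mathbb P_n$ and vanishes on $\mathbb P_n$. The operator norm of $D_{t,k}$ on $L^2_{\mu_t}$ is at most $\sqrt2$, and*
$$[D_{t,k}]_{t,\ell}\le4\sqrt{\Delta_\ell}\quad(\ell\ge k)\ ,\qquad\|D_t-Z_{t,k}\|_t\le6\sqrt{\Delta_k}\ .$$

**Proof.** With the multipliers $m_{ab}=q_aq_b/Q_k$ we have $Z_{t,k}=\sum_{a,b}m_{ab}D_{t,k}m_{ab}$. Each $m_{ab}$ maps $Q_k\mathbb P_{n-2k}$ into $\mathbb P_n$, and $\mathbb P_n$ into $Q_k^{-1}\mathbb P_{n+2k}$. This proves the first assertion.

The operator $D_t=P_{t/2}(I-P_t)$ has norm at most $\sqrt2$, hence so has $D_{t,k}$. In
$$D_t-D_{t,k}=(I-\Pi^-)D_t+\Pi^-D_t\Pi^+$$
the two terms have orthogonal ranges, and ranks at most $N-N_{n-2k}$ and $N_{n+2k}-N$. Thus $\|D_t-D_{t,k}\|_t\le\sqrt{2\Delta_k}$. Lemma 2 gives $[D_t]_{t,\ell}\le(1+\sqrt2)\sqrt{\Delta_\ell}$, and the first inequality follows. The second follows from $\|D_{t,k}-Z_{t,k}\|_t\le[D_{t,k}]_{t,k}$. $\square$

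Let $\mathcal S=\{0,1,2,4,8,\dots\}\cap[0,n]$. Write $\ell^+$ for the successor of $\ell$ in $\mathcal S$, with the convention $e_{\ell^+}=0$ for the last element. For $k\in\mathcal S$, telescoping the products $e_ke_{k^+}\cdots e_\ell$ gives $e_k\le\sum_{\ell\in\mathcal S,\,\ell\ge k}e_\ell(1-e_{\ell^+})$. By (3) and the Cauchy-Schwarz inequality,
$$\int|T^{(t)}|\,e_k\,d\mu_t(y)\le\Phi_{t,k}[T](x):=\sum_{\ell\in\mathcal S,\,\ell\ge k}\Big(\frac2{N_\ell}\int(T^{(t)})^2(1-e_{\ell^+})\,d\mu_t(y)\Big)^{1/2},\tag{4}$$
where the kernels are evaluated at $(x,y)$. Set
$$F(t,k)=\frac1{\sqrt t}\log\Big(2+\frac{tn}{k+1}\Big)\quad(d=1)\ ,\qquad F(t,k)=\frac1{\sqrt t}\Big(\frac n{k+1}\Big)^{(d-1)/2}\quad(d\ge2)\ .$$

**Lemma 4** *If $K_n^\sigma(x,x)\le4N$ on the support of $\beta$, then for $k\in\mathcal S$*
$$\int\Phi_{t,0}[P_t]\,d\beta\lesssim F(t,0)\ ,\qquad\int\Phi_{t,k}[D_{t,k}]\,d\beta\lesssim F(t,k)\ .$$

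**Proof.** Let $T$ be either operator, with $k=0$ in the first case. It has range in $\mathbb P_n$ and norm at most $\sqrt2$, so $\int(T^{(t)})^2d\mu_t(y)\le2K_n^{\mu_t}(x,x)\le8N$ on the support of $\beta$. Combining this with $\beta\le\mu_t/t$ and Lemmas 2 and 3,
$$\iint(T^{(t)})^2(1-e_{\ell^+})\,d\mu_t(y)\,d\beta(x)\lesssim\min\{(\ell+1)n^{d-1}/t,\ n^d\}\ .$$
For the last element of $\mathcal S$, which exceeds $n/2$, the bound $8N$ alone suffices. Now divide by $N_\ell\asymp(\ell+1)^d$, take square roots and sum. For $d\ge2$ the sum is dominated by a geometric series. For $d=1$ each term with $\ell+1\le tn$ is $O(t^{-1/2})$, and so is the sum of the others. $\square$

## 3 Near optimal Caratheodory-Tchakaloff schemes

Two classical results turn these mean estimates into uniform estimates for a discrete scheme.

The first is Fan's minimax inequality [8]. If $\psi(u,u')$ is defined on the square of a compact convex set, is continuous in $u$, affine in $u'$ and zero on the diagonal, then some $u$ satisfies $\psi(u,u')\le0$ for all $u'$.

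The second is the Tchakaloff Theorem, cf. [14]. A compactly supported finite positive measure has a positive quadrature exact on $\mathbb P_k$, with at most $N_k$ nodes in its support.

**Proposition 1** *Let $J\ge0$, $0<t_0$, $t_j=2^jt_0\le1$ for $j\le J$, and $k_1,\dots,k_J\in\mathcal S$. Then $K$ carries a scheme with at most $2N_{22n}$ nodes such that*
$$\max_KV\le(1+t_0)\Big(N+72\Big(\sum_{j=1}^J\sqrt{2^j\Delta_{k_j}}\Big)^2\Big)\ ,\tag{5}$$
$$\|L\|\lesssim F(t_J,0)+\sum_{j=1}^JF(t_j,k_j)\ .\tag{6}$$
*If $J=0$, it is a Least Squares scheme.*

**Proof.** *Mean estimates.* Let $\rho$ be a continuous probability density supported in the ball of radius $\eta$ about the origin, and denote convolution of measures with $\rho$ by a bar. Let $\mu^*$ be G-optimal on $K$, and let $N(\eta)\ge N$ be the maximum of $K_n^{\bar\mu^*}(x,x)$ on the closed $\eta$-neighborhood of $K$. Then $N(\eta)\to N$ as $\eta\to0$, and we assume $N(\eta)\le2N$.

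Given probability measures $\alpha,\gamma$ on $K$, apply Section 2 with
$$\sigma=(\bar\alpha+\bar\mu^*)/2\ ,\qquad\beta=\bar\gamma\ .$$
The hypothesis of Lemma 4 holds. Moreover, if $\theta_i$ are the eigenvalues of the Gram matrix of $\bar\alpha$ in a $\bar\mu^*$-orthonormal basis, then $\sum\theta_i\le N(\eta)$ and
$$\int K_n^\sigma(x,x)\,d\bar\alpha=\sum_i\frac{2\theta_i}{1+\theta_i}\le\sum_i\frac{1+\theta_i}2\le N(\eta)\ .\tag{7}$$
Define
$$L=P_{t_J}+\sum_{j=1}^JZ_{t_j,k_j}\ ,\qquad V(x)=(1+t_0)\int L^{(t_0)}(x,y)^2\,d\mu_{t_0}(y)\ ,$$
$$\Phi=\Phi_{t_J,0}[P_{t_J}]+\sum_{j=1}^J\Phi_{t_j,k_j}[D_{t_j,k_j}]\ .$$
By Lemma 3, $L$ is a projection onto $\mathbb P_n$. Since $P_{t_0}=P_{t_J}+\sum_jD_{t_j}$, the same lemma gives
$$\|L-P_{t_0}\|_{t_0}\le6\sum_j\sqrt{2^j\Delta_{k_j}}\ .$$
The kernel of $L-P_{t_0}$ is orthogonal to $\mathbb P_n$ in the variable $y$. Using Pythagoras' Theorem, (7) and $\bar\alpha\le2\sigma$, we get
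$$\int V\,d\bar\alpha\le(1+t_0)\big(N(\eta)+2\|L-P_{t_0}\|_{t_0}^2\big)\ .$$
So $\int V d\bar\alpha$ obeys the bound (5), with $N(\eta)$ in place of $N$. By Lemma 4, $\int\Phi\,d\bar\gamma$ obeys the bound (6).

*Uniform estimates.* By Lemma 1 and the invertibility of all Gram matrices involved, $V(x)$ and $\Phi(x)$ are jointly continuous in $x$ and $(\alpha,\gamma)$, for the weak-* topology. Apply Fan's inequality to
$$\psi\big((\alpha,\gamma),(\alpha',\gamma')\big)=\int V\,d(\bar\alpha'-\bar\alpha)+\int\Phi\,d(\bar\gamma'-\bar\gamma)\ ,$$
where $V$ and $\Phi$ are built from $(\alpha,\gamma)$. Testing with $(\delta_x,\gamma)$ and $(\alpha,\delta_x)$, we find a pair for which
$$\int V(x+h)\rho(h)\,dh\le\int V\,d\bar\alpha\ ,\qquad\int\Phi(x+h)\rho(h)\,dh\le\int\Phi\,d\bar\gamma\ ,\quad\forall x\in K\ .\tag{8}$$

*Compression.* The polynomial $Q=\prod_{\ell\in\mathcal S}Q_\ell$ has degree at most $4n$. As functions of $y$ on either copy of $\mathbb R^d$, the kernels of $P_t$, $D_{t,k}$ and $Z_{t,k}$ lie in $\mathbb P_n$, $Q_k^{-1}\mathbb P_{n+2k}$ and $Q_k^{-2}\mathbb P_{n+4k}$, respectively. All these spaces are contained in $Q^{-2}\mathbb P_{9n}$, while $1$ and $e_\ell(x,\cdot)$ lie in $Q^{-1}\mathbb P_{4n}$. Hence every integrand in $V$, in $\Phi$, in (3) and in the identity $Lp=p$ lies in $Q^{-5}\mathbb P_{22n}$.

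The Tchakaloff Theorem, applied to $Q^{-5}\sigma$ and $Q^{-5}\beta$, gives measures $\sigma'$ and $\beta'$ with at most $N_{22n}$ atoms each that preserve all these integrals. Write $\sigma'+t_0\beta'=\sum_im_i\delta_{y_i}$ and set
$$w_i=m_i/(1+t_0)\ ,\qquad\varphi_i=m_iL^{(t_0)}(\cdot,y_i)\ .$$
Then $\sum w_i=1$, $\sum p(y_i)\varphi_i=p$ and $\sum\varphi_i^2/w_i=V$. The proof of (4), repeated for the discrete measures, gives $\sum|\varphi_i|\le\Phi$. If $J=0$, then (1) holds.

*Passage to the limit.* By (8) and Jensen's inequality, the averaged polynomials $\int\varphi_i(\cdot+h)\rho(h)\,dh$ satisfy (5) and (6) on $K$, with $N(\eta)$ in place of $N$. Averaging tends to the identity on $\mathbb P_n$ as $\eta\to0$, and $K$ is determining. So along a subsequence the weights and the $\varphi_i$ converge, and the nodes converge to points of $K$. If $w_i\to0$, then $\varphi_i\to0$ by the variance bound, and we discard that node. The limit is the required scheme. $\square$

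**Proof of the upper bounds.** For Theorem 1 take $J=0$ and $t_0=\varepsilon$.

For Theorem 2 let $t_0=\delta\in[1/n,1]$, and choose $J$ with $1/2<t_J\le1$. Given $b_j\in[0,1]$ with $\sum b_j\lesssim1$, let $k_j$ be the largest element of $\mathcal S$ not exceeding
$$x_j=\delta n\,2^{-j}b_j^2\ .$$
Then $k_j+1\ge x_j/2$, and (5) gives $\max V\le(1+C\delta)N$ with $C=C(d)\ge1$. The first term in (6) is $O(\log n)$ for $d=1$ and $O(n^{(d-1)/2})$ otherwise. It remains to estimate the sum.

For $d=1$ take $b_j=2^{-j}$. Then $F(t_j,k_j)\lesssim\delta^{-1/2}j\,2^{-j/2}$, and the sum is $O(\delta^{-1/2})$.

For $d=2$ put $l=\log_2(2+\delta n)$, and take $b_j=1/l$ for $j\le l$ and $b_j=0$ otherwise. Each term with $j\le l$ is $O(l/\delta)$. The others add up to $O(\sqrt{n/(2^l\delta)})=O(1/\delta)$.

For $d\ge3$ put $i=\min\{J,\lfloor\log_2\delta n\rfloor\}$, and take $b_j=2^{(j-i)/8}$ for $j\le i$ and $b_j=0$ otherwise. For $j\le i$ we have $x_j\ge2^{3(i-j)/4}$. Since $(d-1)/2\ge1$, it follows for all $j$ that
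$$F(t_j,k_j)\lesssim n^{(d-1)/2}\,t_i^{-1/2}\,2^{-|i-j|/4}\ ,\qquad\text{where}\quad t_i\ge\tfrac12\min\{1,\delta^2n\}\ .$$

Finally take $\delta=\varepsilon/C$. If this is smaller than $1/n$, the claimed bounds have order $\sqrt N$, and they follow from (2) for a G-optimal design compressed to $N_{2n}$ nodes. $\square$

## 4 Lower bounds by degenerate design spaces

We shall show that polynomial spaces on finite sets can imitate certain explicit subspaces, on which the cost of efficiency can be estimated directly.

Schemes make sense for any $N$-dimensional space $U\subset\mathbb R^X$ with $X$ finite. They are given by weights $w_x$ and a projection matrix $(L_{xy})$ onto $U$, with $V(x)=\sum_yL_{xy}^2/w_y$. For a subspace $E\subset\mathbb R^r$ with $r+\dim E\le N$, define the $N$-dimensional space
$$U(E)=\{(y,\,v,\,v+e):\ y\in\mathbb R^{N-r-\dim E},\ v\in\mathbb R^r,\ e\in E\}\ .$$
Thus $X$ consists of single points and of $r$ pairs, and the only constraint is that the vector of differences across the pairs lies in $E$. We call $E$ *realizable* if $U(E)$ is a limit of restrictions of $\mathbb P_n$ to finite determining sets. Limits of realizable subspaces are realizable.

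**Lemma 5** *(i) Let $E$ be realizable and $0<\varepsilon<1$. If all schemes for $U(E)$ with positive weights and $\mathrm{G_{eff}}\ge1-2\varepsilon$ have norm at least $\lambda$, then $\Lambda_d(n,\varepsilon)\ge\lambda$. The same holds for Least Squares schemes and $\Lambda_d^{LS}$.*

*(ii) Let the evaluations at $x_1,\dots,x_s$ be independent on $\mathbb P_n$, with common kernel $Y$. Let $v_1,\dots,v_r$, $r\le s$, be nonzero vectors such that $p\mapsto(\partial_{v_i}p(x_i))_{i\le r}$ is injective on $Y$. Then the image of $Y$ is realizable.*

**Proof.** (i) Otherwise the approximating sets carry schemes with $\mathrm{G_{eff}}\ge1-\varepsilon$ and norm at most some $\lambda'<\lambda$. Merging repeated nodes increases neither variance nor norm. A subsequence converges to weights and a projection for $U(E)$ with the same bounds, with $L_{xy}=0$ whenever $w_y=0$. The symmetry (1) passes to the limit. Now mix in a small multiple of the uniform weights, keeping $L$, or in the Least Squares case passing to the new and arbitrarily close Least Squares operator. This contradicts the hypothesis.

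(ii) Add the points $x_i+\delta v_i$, $i\le r$. Take polynomials $p_i$ with $p_i(x_j)=\delta_{ij}$, together with $\delta^{-1}$ times a basis of $Y$. As $\delta\to0$, their value vectors tend to a basis of $U(E)$, where $E$ is the image of $Y$. $\square$

**Lemma 6** *Let $d=1$, $E\neq\{0\}$ and $r+\dim E\le N$. Suppose that $E^\perp=\{(\lambda_iq(\xi_i))_{i\le r}:q\in\mathbb P_{k-1}\}$, where all $\lambda_i\ne0$ and at least $k$ of the real numbers $\xi_i$ are distinct. Then $E$ is realizable.*

**Proof.** By approximation we may take all $\xi_i$ distinct. Their divided difference annihilates $\mathbb P_{r-2}$, so $E=\{(\lambda_i'q(\xi_i)):q\in\mathbb P_{r-k-1}\}$ with nonzero $\lambda_i'$. Add further points up to a total of $s=N-(r-k)$, and let $g=\prod_{i\le s}(x-\xi_i)$. Then $Y=g\,\mathbb P_{r-k-1}$ and $(gq)'(\xi_i)=g'(\xi_i)q(\xi_i)$, so Lemma 5(ii) applies. $\square$

Our main model is the following. For an orthogonal $R\times R$ matrix $H$, an integer $m\ge1$ and $\tau>0$, let
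$$E(H,m,\tau)=\{(u,\ \tau H\hat u):\ u\in\mathbb R^{R\times m}\}\ ,\qquad\hat u_j=m^{-1/2}\sum_{s=1}^mu_{js}\ .$$
The first $Rm$ coordinates are called *inputs* and the last $R$ *outputs*. To realize this model we run a linear program of assignments on the coefficients of a polynomial. The rescaling of monomials is the one used in Viro's patchworking [18].

**Lemma 7** *Let $d\ge2$ and let $m\le n/(15d)$ be a power of $2$. Let $H$ be the $(d-1)$-th tensor power of an orthogonal $m\times m$ Hadamard matrix, so that $R=m^{d-1}$ and $|H_{ij}|=R^{-1/2}$. Then $E(H,m,\tau)$ is realizable for every $\tau>0$.*

**Proof.** *Equations imposed by points.* Write $p(x)=\sum_\alpha c_\alpha t^{\alpha\cdot\alpha}x^\alpha$, the sum running over the multi-indices of degree at most $n$. Let $\Gamma$ be a set of such multi-indices forming a vertex, a unit edge or a unit square of $\mathbb Z^d$. Its elements are exactly the lattice points nearest to its center $z$.

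At the point with coordinates $x_i=t^{-2z_i}y_i$, where all $y_i\ne0$, the term of index $\alpha$ carries the factor $t^{\|\alpha-z\|_2^2-\|z\|_2^2}$. After multiplication by a common power of $t$, we therefore have as $t\to0^+$
$$p(x)\to\sum_{\alpha\in\Gamma}y^\alpha c_\alpha\ ,\qquad x_i\partial_ip(x)\to\sum_{\alpha\in\Gamma}\alpha_iy^\alpha c_\alpha\ .\tag{9}$$
So in the limit a point can impose any of the following homogeneous linear equations: $c_\alpha=0$; an equation on an edge with two nonzero coefficients; an equation on a square whose four coefficients are nonzero and form a matrix of rank one.

*A program.* Consider registers $\xi_j$, $j\in\{1,\dots,m\}^{d-1}$, initially zero. In each round we choose a signed coordinate vector $v\in\mathbb Z^{d-1}$, and all registers simultaneously perform an operation
$$\xi_j\leftarrow a\,\xi_j+b\,\zeta\ ,\qquad a\ne0\ .$$
Here $a,b$ may depend on $j$, and $\zeta$ is either $\xi_{j+v}$ or a new input. In $m$ rounds we can compute $\hat u$.

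An orthogonal $m\times m$ matrix is reduced to diagonal form in fewer than $2m$ layers of disjoint rotations of adjacent rows, with angles in $[-\pi/2,\pi/2]$. Indeed, one eliminates the entry $(i,k)$, $i>k$, in layer $m-i+2k-1$; cf. [15]. Each such rotation is a product of three shears, so a layer takes three rounds. Acting in each of the $d-1$ directions in turn, we compute $H\hat u$ in a total of $T\le6dm$ rounds.

*The program as a system of equations.* Store $\xi_j$, after $s$ rounds, in the coefficient $c(2j,2s)$. For an operation in the next round with $b=0$, impose $c(2j,2s+1)=a\,c(2j,2s)$. If $b\ne0$, impose instead the rank one equation
$$c(2j,2s+1)=a\,c(2j,2s)+b\,c(2j+v,2s)-\frac ba\,c(2j+v,2s+1)\ .\tag{10}$$
In this case leave $c(2j+v,2s)$ free if $\zeta$ is an input, and otherwise impose $c(2j+v,2s)=c(2j+2v,2s)$. In all cases impose $c(2j,2s+2)=c(2j,2s+1)$. Set every remaining coefficient equal to zero, including $c(2j,0)$ and the last coefficient in (10).

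The program uses only multi-indices of degree at most $(d-1)(2m+1)+2T\le n$. There is one equation for each coefficient that is not an input, and the system is triangular. So the equations are independent, and their solutions are exactly the runs of the program.

On solutions, the second functional in (9) for the square (10), taken in the direction of $v$, is a nonzero multiple of $\zeta$. For the last edge of register $j$, taken in the $d$-th direction, it is a nonzero multiple of $(H\hat u)_j$. Use these derivatives for all inputs and outputs, suitably scaled. For small $t$ the hypotheses of Lemma 5(ii) hold, and the resulting realizable subspaces tend to $E(H,m,\tau)$. $\square$

Before estimating norms we record a consequence of efficiency. Take a scheme for $U$ with positive weights and $\mathrm{G_{eff}}\ge1-\varepsilon$, and put $W_x=Nw_x$. The diagonal entries $h_x\in[0,1]$ of the Least Squares projection have sum $N$, and the Gauss-Markov Theorem gives
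$$(1-\varepsilon)h_x\le W_x\ ,\qquad\text{hence}\qquad\sum_{x\in X'}W_x\le\varepsilon N+\mathrm{card}(X')\ ,\quad\forall X'\subset X\ .\tag{11}$$

**Proposition 2** *Let $0<\varepsilon\le1/2$, $\kappa=1+\varepsilon N/R$ and $\chi=\max|H_{ij}|$. A scheme for $U(E(H,m,\tau))$ with positive weights and $\mathrm{G_{eff}}\ge1-\varepsilon$ satisfies*
$$\|L\|\ge\tau\sqrt m/(2\chi)\tag{12}$$
*if $\tau=1/(6\kappa)$. For Least Squares schemes, (12) holds also if $\tau=1/(6\sqrt\kappa)$.*

*Moreover, if $\chi=R^{-1/2}$ and $\tau=m^{-1/2}$, every projection onto this space has norm at least $\sqrt R/2$.*

**Proof.** The set $X$ has $N+R$ points, and $U$ is the kernel of an $R\times(N+R)$ matrix $\Omega$. Its column $\Omega_x$ is zero at single points. At the two points of output $o$ it is plus or minus the $o$-th coordinate vector. At the two points of input $(j,s)$ it is $\pm\tau m^{-1/2}$ times the $j$-th column of $H$. Every projection onto $U$ has the form
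$$L_{xy}=\delta_{xy}-z_x\cdot\Omega_y\ ,\qquad\sum_xz_x\cdot\Omega_x=R\ ,$$
with vectors $z_x\in\mathbb R^R$. Let $\Theta$ be the part of the last sum coming from input points.

If $\Theta\le R/2$, one of the $2R$ output points has $\|z_x\|_\infty\ge1/4$. Summing $|L_{xy}|$ over the input points $y$,
$$\|L\|\ge2\tau\sqrt m\,\|H^tz_x\|_1\ge2\tau\sqrt m\,\|z_x\|_\infty/\chi\ ,$$
which gives (12). So it suffices to prove $\Theta\le R/2$.

Put $\mathcal E=\sum_{x,y}W_x(z_x\cdot\Omega_y)^2/W_y$. Expanding the squares gives $\sum_xw_xV(x)=N-R+\mathcal E$. Hence $\mathcal E\le R+2\varepsilon N$, and $\mathcal E=R$ for Least Squares.

Let $\vartheta_o$ be the sum of $1/W_y$ over the two points of output $o$, and $|z|_\vartheta^2=\sum_o\vartheta_oz(o)^2$. By (11),
$$\sum_o1/\vartheta_o\le(\varepsilon N+2R)/4\le\kappa R/2\ .$$
We have $\sum_xW_x|z_x|_\vartheta^2\le\mathcal E$, and $|z_x|_\vartheta^2\le V(x)/N\le2$ at each input point. At most $2R$ points have $W_x<1/4$, because there $h_x<1/2$, while $\sum_x(1-h_x)=R$. Consequently, summing over the input points,
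$$\sum|z_x|^2_\vartheta\le4(\mathcal E+R)\ ,\qquad\sum\Omega_x(o)^2=2\tau^2\quad\text{for each }o\ .$$
By the Cauchy-Schwarz inequality, $\Theta^2\le4(\mathcal E+R)\,\tau^2\kappa R$. This is at most $8\tau^2\kappa^2R^2$ in general, and at most $8\tau^2\kappa R^2$ for Least Squares. In both cases the choice of $\tau$ gives $\Theta\le R/2$.

For the last assertion, (12) settles the case $\Theta\le R/2$. Otherwise, since the $2mR$ input columns have entries $\pm1/(m\sqrt R)$, some input point has $\|z_x\|_1\ge\sqrt R/4$. The sum of $|L_{xy}|$ over the output points is then $2\|z_x\|_1\ge\sqrt R/2$. $\square$

The logarithm in Theorem 1 requires one more model. Let $\mathbb T_\nu$ be the space of real trigonometric polynomials of degree at most $\nu\geq1$. Put $A=10^5$, $M=A\nu$ and $\theta_l=\pi l/M$, with $l$ taken modulo $2M$. Let $E_{\nu,m}$ have $m$ inputs $u_{ls}$ for each odd $l$ and one output $e_l$ for each even $l$, subject to the existence of $g\in\mathbb T_\nu$ with
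$$\hat u_l=g(\theta_l)\quad(l\text{ odd})\ ,\qquad e_l=g(\theta_l)\quad(l\text{ even})\ .$$
The annihilator of $\mathbb T_\nu$ on the grid consists of the vectors $((-1)^lg(\theta_l))$ with $g\in\mathbb T_{M-\nu-1}$. The substitution $\xi=\tan((\theta-\theta')/2)$, with generic $\theta'$, turns trigonometric polynomials into weighted algebraic ones. So by Lemma 6, $E_{\nu,m}$ is realizable for $d=1$ when $N\ge4Mm$.

**Proposition 3** *Let $m\ge700$ and $4Mm\le N\le8Mm$. Every Least Squares scheme for $U(E_{\nu,m})$ with positive weights and $\mathrm{G_{eff}}\ge1-1/m$ has $\|L\|\gtrsim\sqrt m\log M$.*

**Proof.** Eliminating the free value on each pair, we see that $L$ acts on the differences as the Least Squares projection onto $E_{\nu,m}$, a pair with weights $W,W'$ receiving the weight $a=WW'/(W+W')\le(W+W')/4$. Since $V\le2N$,
$$e_i^2\le8\sum_ja_je_j^2\quad\text{for every coordinate }i\text{ of every }e\in E_{\nu,m}\ .\tag{13}$$

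Eliminating next the inputs for given $\hat u$, we obtain Least Squares in $\mathbb T_\nu$ on the grid, with weights $a_l$. For odd $l$, the weight $a_l$ is the harmonic mean of the $m$ input weights $a_{ls}$. Let $G(l,l')$ be the corresponding reproducing kernel at $(\theta_l,\theta_{l'})$. Data equal to $\pm1/2$ on the input pairs, with differences constant in $s$, show that
$$\|L\|\ge\sqrt m\sum_{l'\text{ odd}}|G(l,l')|\,a_{l'}\quad\text{for every even }l\ .\tag{14}$$
By (11), $\sum_la_l\le N/(4m)+(N/m+2M)/4\le5M$.

We discard two small sets of indices. First, $\sum_sa_{ls}\le(m-1)^2/16$ for all but $M/20$ odd $l$. For such $l$, apply (13) to the vector with one input $u_{ls}$ equal to $1$, the other inputs of that $l$ equal to $-1/(m-1)$, and zeros elsewhere. This gives $a_{ls}\ge1/16$ for all $s$, hence $a_l\ge1/16$.

Second, test the extremal property of $1/G(l,l)$ with the Dirichlet kernel normalized to be $1$ at $\theta_l$. Summing over $l$,
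$$\sum_l\frac1{G(l,l)}\le\frac{2M}{2\nu+1}\sum_la_l\le5AM\ .$$
So $G(l,l)\ge1/(100A)$ for all but $M/20$ indices. Call an index *good* if it belongs to neither exceptional set.

If $g\in\mathbb T_\nu$ has weighted norm $1$, then $|g|\le\sqrt8$ at the even nodes by (13). Bernstein's inequality then gives $\|g\|_\infty\le3$ and $|g(\theta_{l+2})-g(\theta_l)|\le6\pi/A$. That is,
$$G(l,l)+G(l+2,l+2)-2G(l,l+2)\le36\pi^2/A^2\ .$$
Thus $G(l,l+2)\ge c_0:=1/(200A)$ whenever $l$ and $l+2$ are good.

By the Christoffel-Darboux formula in the variable $\xi$, the quantity $\langle l,l'\rangle=G(l,l')\sin((\theta_l-\theta_{l'})/2)$, for integers $l,l'$, is the determinant of two plane vectors depending only on $l$ and on $l'$. The Plücker identity therefore yields
$$\langle l,l+2\rangle\langle l',l'+2\rangle=\langle l,l'\rangle\langle l+2,l'+2\rangle-\langle l,l'+2\rangle\langle l+2,l'\rangle\ .$$
Let $l$ be even and $l'=l+s$, with $s$ odd and $1\le s<M$. If all four indices are good, the left side has modulus at least $4c_0^2/M^2$. So one of the four values of $G$ on the right has modulus at least $c_0/(4s)$.

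For each $s$ this applies to at least $M/2$ even $l$, and each pair of indices is counted at most four times. Summing over $s$ and averaging (14) over $l$ proves the claim. $\square$

**Proof of the lower bounds.** Since $\|L\|\ge1$, we may assume that $n$ is large. We use Lemma 5(i) throughout.

Let $d\ge2$, and take $m\asymp n$ and $H$ as in Lemma 7. The last part of Proposition 2 gives $\Lambda_d\gtrsim n^{(d-1)/2}$ for all $\varepsilon$, which suffices when $\varepsilon>1/4$. For $1/n\le\varepsilon\le1/4$, apply its first part with $2\varepsilon$. Here $\kappa\asymp\varepsilon n$ and $\sqrt m/\chi\asymp n^{d/2}$, so
$$\Lambda_d(n,\varepsilon)\gtrsim\frac{n^{d/2}}{\varepsilon n}\ ,\qquad\Lambda_d^{LS}(n,\varepsilon)\gtrsim\frac{n^{d/2}}{\sqrt{\varepsilon n}}\ .$$

Let $d=1$. By the Kharshiladze-Lozinski Theorem, every projection of $C[-1,1]$ onto $\mathbb P_n$ has norm $\gtrsim\log n$; cf. [5, Ch. 6]. This gives the term $\log n$ in Theorem 2, and settles both theorems for $\varepsilon>1/2800$.

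For smaller $\varepsilon$ put $m=\lfloor1/(4\varepsilon)\rfloor$ and $R=\lfloor N/(3m)\rfloor$. The space $E(I,m,\tau)$ is realizable by Lemma 6, with $k=R$ and the value $\xi=j$ assigned to output $j$ and to all inputs $u_{js}$. Proposition 2 applies with $2\varepsilon$ and $\kappa\le4$, and gives $\Lambda_1\gtrsim\varepsilon^{-1/2}$.

Finally put $\nu=\lfloor N/(4Am)\rfloor$. If $\nu\ge1$, then $M\asymp\varepsilon n$ and Proposition 3 gives the lower bound of Theorem 1. If $\nu=0$, then $\varepsilon n\lesssim1$ and the bound for $\Lambda_1$ suffices. $\square$

**Remark 1** The sets giving the lower bounds of Propositions 2 and 3 are finite and depend on $n$ and $\varepsilon$. They limit what can be guaranteed on all determining compact sets, and a particular domain may behave better. The schemes of Section 3 come from a fixed point argument, and we do not give an efficient algorithm for them. We have also not decided whether a logarithm is necessary in Theorem 2 for $d=2$.

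## 5 Summary

We have found the worst-case order of the uniform norm of polynomial regression under a G-efficiency constraint, on determining compact sets in $\mathbb R^d$. The order is exact for Least Squares in every dimension and for general unbiased linear estimators when $d\ne2$, and a squared logarithm remains for the latter when $d=2$. Efficiency $1-1/n$ can force the order $\sqrt N$. Below that threshold Least Squares still pays a factor $\varepsilon^{-1/2}$, whereas a locally corrected estimator on $O(N)$ Caratheodory-Tchakaloff nodes is asymptotically G-optimal and has a uniform norm of the best worst-case order.
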